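# Worst-Case Smoothing Rates of Deep Multi-Head Attention with Bounded Logits: From Expectiles to Hadamard Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zheng, Chen and Wang (2022) bounded the rate at which self-attention removes the high-frequency component of its input, and argued that extra heads only delay this loss. We study how far their bound can be improved. We consider stacks of $H$-head layers with logits in $[-\alpha,\alpha]$, value and output projections of spectral norm at most one, and no skip connection, normalization or feed-forward network. Put $k=e^{2\alpha}-1$. For any width and any number of tokens, we prove that the asymptotic growth factor per layer of the high-frequency component is at most
$$\max_{h\in[1,H]}\ \frac{k\sqrt h}{k+2h}.$$
For $k>2H$, this is the exact worst-case rate **if and only if a Hadamard matrix of order $H$ exists**, and in that case we also find the exact worst-case gain at every depth. A sharp transition follows. One head smooths for every $\alpha$. With four or more heads, every stack smooths exponentially when $\alpha<\log 3$, and some stack amplifies high frequencies exponentially when $\alpha>\log 3$.

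## 1 Introduction

The tokens of a deep Vision Transformer (ViT) tend to become alike. Wang et al. (2022) explained this by splitting a feature map into its Direct-Current (DC) component and a high-frequency remainder. For $n$ tokens and logits bounded by $\alpha$, their Theorem 3 and Proposition 4 show that Multi-Head Self-Attention (MSA) multiplies the norm of the remainder by at most
$$\sigma_1\sigma_2H\sqrt{\frac{ne^{2\alpha}}{e^{2\alpha}+n-1}},\tag{1}$$
where $\sigma_1,\sigma_2$ bound the value and output weights of each head. They concluded that several heads can slow the smoothing but cannot remove it.

For orthogonal weights, however, (1) is at least $H$, so it does not decide whether smoothing occurs. With one head, the inequality of Hopf (1963) gives the rate $\tanh\alpha$. With several heads, different channels are averaged by different matrices and then mixed. Applying Hopf's inequality to each head gives only $\sqrt H\tanh\alpha$, which certifies decay on a range of logits that vanishes as $H$ grows.

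In this paper we show that the heads compete for the variance of the tokens, and we quantify the competition with a sharp geometric inequality. For attention-only stacks whose projections have norm at most one, our contributions are:

- We bound the smoothing rate in terms of $H$ and $\alpha$ alone. The bound includes the best constant independent of $n$ for the single-layer theorem of Wang et al.
- We attain the bound at every depth when $H$ is the order of a Hadamard matrix and $e^{2\alpha}\ge 2H+1$. This gives the exact logit threshold for guaranteed smoothing for every $H\ne3$.
- We prove a converse. If $e^{2\alpha}>2H+1$ and there is no Hadamard matrix of order $H$, the worst-case rate is strictly smaller, even with unbounded width and token count.

## 2 How Fast Must Deep Attention Smooth?

### 2.1 Notation and Preliminaries

The rows $x_1,\dots,x_n$ of $X\in\mathbb R^{n\times d}$ are the tokens. We write $|\cdot|$ for the Euclidean norm of a vector, $\mathbb E$ for the average over tokens, and $t_+=\max(t,0)$. Let $\mathcal{DC}[X]=\frac1n\mathbf 1\mathbf 1^TX$ and $\mathcal{HC}[X]=X-\mathcal{DC}[X]$. We also use the seminorm
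$$\operatorname{rad}(X)=\min_c\max_j|x_j-c|.$$
Since the mean minimizes the sum of squared distances, $\|\mathcal{HC}[X]\|_F\le\sqrt n\operatorname{rad}(X)$.

**Attention layers.** With a row-wise softmax, a layer computes
$$\operatorname{MSA}(X)=\begin{bmatrix}A^1XW_V^1&\cdots&A^HXW_V^H\end{bmatrix}W_O,\qquad A^h=\operatorname{softmax}(P^h).$$

**Definition 1.** Let $\alpha>0$ and $W_V=[W_V^1\ \cdots\ W_V^H]$. The layer is an *$(H,\alpha)$-layer* if $|P^h_{ij}|\le\alpha$ for all $h,i,j$, and $\|W_V\|_2,\|W_O\|_2\le1$.

As in Proposition 4 of Wang et al., the logits are otherwise arbitrary. Our upper bounds therefore hold however the logits are computed from the input. The norm condition excludes growth by mere rescaling, since a constant signal cannot grow. For general weights, each layer contributes a further factor $\|W_V\|_2\|W_O\|_2$.

**Worst-case rate.** Let $X_L$ be the output of $L$ possibly different $(H,\alpha)$-layers on an input $X_0$ with $\mathcal{HC}[X_0]\neq0$. Define
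$$G_L(H,\alpha)=\sup\frac{\|\mathcal{HC}[X_L]\|_F}{\|\mathcal{HC}[X_0]\|_F},\qquad \rho(H,\alpha)=\lim_{L\to\infty}G_L^{1/L}.$$
The supremum runs over all token counts, widths, layers and inputs. The limit exists because $G_L$ is submultiplicative, as for the joint spectral radius (Rota & Strang, 1960). Both quantities are nondecreasing in $H$, since a head may have zero weights.

Throughout, we put
$$k=e^{2\alpha}-1,\qquad \varphi(h)=\frac{k\sqrt h}{k+2h},\qquad \kappa=\max_{h\ge1}\varphi(h),\qquad \bar\rho=\max_{1\le h\le H}\varphi(h),$$
with $h$ real. The function $\varphi$ increases up to $h=k/2$ and then decreases. Hence $\kappa=\tanh\alpha$ for $k\le2$, $\kappa=\sqrt{k/8}$ for $k\ge2$, and
$$\bar\rho=\begin{cases}\kappa,&k\le 2H,\\[2pt] k\sqrt H/(k+2H),&k\ge2H.\end{cases}$$

### 2.2 The Heads Share One Variance Budget

Call a probability vector $a\in\mathbb R^n$ *admissible* if $a_i\le(1+k)a_j$ for all $i,j$. These are exactly the softmax images of $[-\alpha,\alpha]^n$. A head with values $v_1,\dots,v_n$ can only produce outputs in the compact convex set
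$$S=\Big\{\textstyle\sum_ja_jv_j:\ a\text{ admissible}\Big\}.$$
Our main tool says how much variance the values need for $S$ to be large. Define
$$\Gamma(t)=\begin{cases}4t^2,&0\le t\le\frac12,\\ t/(1-t),&\frac12\le t<1.\end{cases}$$

**Lemma 1** (variance cost of one head). *Let $R$ be the radius of the smallest ball containing $S$. Let $V$ and $\Lambda$ be the trace and the largest eigenvalue of the covariance matrix of the values. Then:*

*(a) $R^2\le\kappa^2V$.*

*(b) If $|v_j|\le1$ for all $j$, then $R<1$ and $\Gamma(R)\le\frac k4(V+\Lambda)\le\frac k2V$.*

See Appendix B.1 for the proof. If the tokens lie in the unit ball, the variances seen by the $H$ heads sum to at most one. Dividing this budget among the heads gives the following bound.

**Theorem 2** (smoothing rate of MSA). *Every $(H,\alpha)$-layer satisfies*
$$\operatorname{rad}(\operatorname{MSA}(X))\le\bar\rho\operatorname{rad}(X),\qquad \operatorname{rad}(\operatorname{MSA}(X))\le\frac{\kappa}{\sqrt n}\|\mathcal{HC}[X]\|_F.$$
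*Consequently $G_L\le\kappa\bar\rho^{\,L-1}$ for all $L\ge1$, and $\rho\le\bar\rho$.*

The proof is in Appendix B.2. The radius matters here because iterating a Frobenius-norm bound gives at best $\kappa^L$, which does not depend on the number of heads.

### 2.3 The Other Parts of a Block

**What can frequency rescaling add?** Wang et al. proposed two remedies for oversmoothing. AttnScale replaces $A^h$ by $(1+\omega_h)A^h-\frac{\omega_h}n\mathbf 1\mathbf 1^T$. FeatScale multiplies channel $c$ of the high-frequency output by $1+t_c$ and rescales the DC output separately. We say that the *gain* is at most $g>0$ if all $|1+\omega_h|$, or respectively all $|1+t_c|$, are at most $g$. Either remedy multiplies our bound by $g$.

**What about skip connections and feed-forward networks?** They enter as in Propositions 5 and 6 of Wang et al., which also omit normalization. Recall that $H$ is a *Hadamard order* if some $s\in\{\pm1\}^{H\times H}$ satisfies $ss^T=HI$. Examples are $1,2,4,8,12$ and $16$.

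**Proposition 3** (rate of a block). *Let $M$ be an $(H,\alpha)$-layer equipped with one of the two remedies, with gain at most $g$. Let $\operatorname{FFN}$ be a token-wise $\sigma_3$-Lipschitz map. Then*
$$\operatorname{rad}\big(\operatorname{FFN}(X+M(X))\big)\le\sigma_3(1+g\bar\rho)\operatorname{rad}(X).$$
*Without the skip connection, the factor is $\sigma_3g\bar\rho$. If $H$ is a Hadamard order and $k\ge2H$, each factor is attained at every layer of some stack.*

See Appendix C.1.

### 2.4 Relation to Earlier Rate Bounds

Since $\|W_V\|_2\|W_O\|_2\le\sigma_1\sigma_2H$, Theorem 2 allows the square root in (1) to be replaced by $\kappa$. Corollary 5 below shows that no smaller constant works for all $n$. The constant of Wang et al. can still be better when $n$ is small compared with $e^{2\alpha}$.

For $H=1$, the rate $\bar\rho=\tanh\alpha$ is Hopf's. For $H\ge2$, it is strictly below $\sqrt H\tanh\alpha$. Dong et al. (2021) give a doubly exponential bound for dot-product attention, which is informative when the tokens are already close relative to the size of the weights. Our bound needs no such closeness.

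## 3 Hadamard Attention: Reaching the Bound

### 3.1 Low-Pass Heads Can Form a High-Pass Layer

Take $2H$ tokens indexed by pairs $(l,\sigma)$, with $1\le l\le H$ and $\sigma=\pm1$. Let $X_*\in\mathbb R^{2H\times H}$ have row $\sigma e_l$ at index $(l,\sigma)$. Set $W_V=I$, so that head $h$ reads channel $h$.

Given an orthogonal matrix $O$, let $s_{hl}\in\{\pm1\}$ be the sign of $O_{hl}$, with zero counted as positive. Define
$$A^h_{(l,\sigma),j}=\frac{1+k\,\mathbb 1[\,j=(h,\sigma s_{hl})\,]}{2H+k},\qquad W_O=O.\tag{2}$$
This is an $(H,\alpha)$-layer. When $O=s/\sqrt H$ for a Hadamard matrix $s$, we call it the *Hadamard layer*.

On the input $X_*$, each query collects one extreme coordinate from every head, so the concatenated outputs are vertices of a cube. The projection then rotates these vertices back onto the coordinate axes.

**Theorem 4** (exact gain at every depth). *Let $H$ be a Hadamard order.*

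*(a) The Hadamard layer maps $X_*$ to $\varphi(H)X_*$. When it is iterated from any $X_0\in\mathbb R^{2H\times H}$, the norm $\|\mathcal{DC}[X_L]\|_F$ is constant for $L\ge1$, and*
$$\mathcal{HC}[X_L]=\varphi(H)^L\,\frac{\langle X_0,X_*\rangle_F}{2H}\,X_*\qquad(L\ge2).$$

*(b) If $k\ge2H$, then for every $L\ge1$,*
$$G_L(H,\alpha)=\sqrt{\frac k8}\left(\frac{k\sqrt H}{k+2H}\right)^{L-1}.$$

The proof is in Appendix B.3. If $\varphi(H)>1$, the ratio of the DC norm to the high-frequency norm tends to zero for every input outside one hyperplane. The layer thus acts as a high-pass filter, although every head is a positive stochastic matrix and both projections are orthogonal.

**Corollary 5** (all head counts). *For all $H$ and $\alpha$, we have $G_1=\kappa$ and*
$$\max_{\substack{h\le H\\ h\text{ a Hadamard order}}}\varphi(h)\ \le\ \rho(H,\alpha)\ \le\ \max_{h\in[1,H]}\varphi(h).$$
*In particular, $\rho=\tanh\alpha$ if $k\le2$. We always have $\rho\ge\bar\rho/\sqrt2$, and $\rho/\bar\rho\to1$ as $\min(H,k)\to\infty$.*

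**Corollary 6** (logit thresholds). *For stacks of $(H,\alpha)$-layers:*

| Heads | $\rho<1$ if | $\rho>1$ if |
|---|---|---|
| $H=1$ | always | never |
| $H=2$ | $e^{2\alpha}<5+4\sqrt2$ | $e^{2\alpha}>5+4\sqrt2$ |
| $H=3$ | $e^{2\alpha}<4+3\sqrt3$ | $e^{2\alpha}>10$ |
| $H\ge4$ | $\alpha<\log3$ | $\alpha>\log3$ |

Both corollaries are proved in Appendix B.4.

### 3.2 Hadamard Matrices Are Necessary

One might hope to reach $\bar\rho$ for other head counts by using wider heads, more tokens, or weights that change with depth. For $k>2H$, none of these suffices, even in the limit.

**Theorem 7** (rigidity). *Let $k>2H$. Then $\rho(H,\alpha)=k\sqrt H/(k+2H)$ if and only if $H$ is a Hadamard order.*

The proof, in Appendix B.5, uses two consecutive layers. A nearly extremal layer must produce outputs close to a cube, and it must receive inputs containing $H$ almost orthogonal diameters. These diameters are then long diagonals of the preceding cube.

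In particular, the validity of the formula for every multiple $H$ of four, with $k>2H$, is equivalent to the Hadamard conjecture.

### 3.3 Discussion

**Can dot-product attention reach the same rate?** The logits in (2) were prescribed directly. They can be approximated well enough by logits computed from the tokens.

**Proposition 8** (dot-product realization). *Let $H$ be a Hadamard order. There are an input with $n=d=2H$ and an infinite stack of $H$-head dot-product layers, with fixed orthogonal $W_V,W_O$, such that all logits along the trajectory lie in $[-\alpha,\alpha]$ and*
$$\|\mathcal{HC}[X_L]\|_F\ge\tfrac12\sqrt{2H}\,\varphi(H)^L\quad\text{for all }L.$$
*The query and key weights depend on the layer, and no bound on their norms is asserted.*

See Appendix C.2.

Growth is also possible with fixed query and key weights, if the logits are allowed to grow. Take $H=2$, the projections of the Hadamard layer, and $P^h_{ij}=\langle x_i,s_h\rangle x_{jh}$, where $s_h$ is row $h$ of $s$. On the input $rX_*$, the logits of each query are $r^2,-r^2,0,0$, and head $h$ returns $\sigma s_{hl}\,r\tanh(r^2/2)$ at token $(l,\sigma)$. The layer therefore acts as
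$$r\mapsto\sqrt2\,r\tanh(r^2/2).$$
Starting from $r=2$, every layer multiplies $r$ by more than $1.36$.

**Does amplification need a special projection?** It does not, when each head reads one channel. Write $|O|$ for the entrywise absolute value of $O$, and $\operatorname{spr}$ for the spectral radius.

**Proposition 9** (other projections). *For any orthogonal $O$, the layer (2) has an eigenvector with zero DC component and eigenvalue $\frac k{k+2H}\operatorname{spr}(|O|)$. Unless $O$ is a signed permutation matrix, this eigenvalue exceeds one for all sufficiently large $\alpha$.*

See Appendix C.3.

## 4 Related Work

**Oversmoothing in attention.** Wu et al. (2024) prove exponential collapse for single-head attention without normalization, assuming bounded query and key weights and bounded products of value matrices. The two-head example in Section 3.3 shows that the single head is essential there. They also show that normalization can prevent collapse. Dovonon et al. (2024) show that a skip connection with suitable weights can prevent it. Our amplifying layers use neither mechanism. Rola (2026) studies equality in the Dobrushin bound for attention rollout, and Pendharkar (2026) and Altafini (2026) study normalized multi-head dynamics.

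**Absolute values of weights.** Products of entrywise absolute values of weight matrices appear in the sufficient condition of Wu et al. (2023) for oversmoothing in graph attention. Banica et al. (2010) study orthogonal matrices with the largest entrywise $\ell_1$ norm, which equals $H\sqrt H$ exactly for rescaled Hadamard matrices. This explains why Hadamard matrices are natural within the family (2). Theorem 7 concerns all $(H,\alpha)$-layers.

**Expectiles.** The largest admissible average of a scalar signal is an expectile (Newey & Powell, 1987), by the dual representation of Bellini et al. (2014). The set $S$ is an expectile region (Cascos & Ochoa, 2021), and Cascos & Tarsia (2026) use the size of such regions to measure dispersion. Bounding a tail expectation by a quadratic majorant goes back at least to Scarf (1958). We use these ideas in Lemma 1, but have not found part (b) in this literature.

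## 5 Numerical Comparison

Table 1 evaluates the formulas at $e^{2\alpha}=33$, or $\alpha\approx1.75$, with $n=192$ tokens and orthogonal projections. Each listed $H$ is a Hadamard order with $2H\le k$ and $2H\mid n$. The exact rate is therefore attained at this $n$ by repeating the tokens of $X_*$. These are worst-case values, and no trained model is measured.

*Table 1: Growth factor per layer.*

| $H$ | 1 | 2 | 4 | 8 | 12 | 16 |
|---|---|---|---|---|---|---|
| Bound (1) | 5.32 | 10.6 | 21.3 | 42.5 | 63.8 | 85.1 |
| $\sqrt H\tanh\alpha$ | 0.941 | 1.331 | 1.882 | 2.662 | 3.260 | 3.765 |
| Exact rate | **0.941** | **1.257** | **1.600** | **1.886** | **1.979** | **2.000** |

At this logit bound, the rate $\rho$ equals $2$ for every $H\ge16$.

## 6 Conclusion

For attention-only stacks with logits in $[-\alpha,\alpha]$ and projections of norm at most one, we bounded the smoothing rate in terms of $H$ and $\alpha$. When $k>2H$, the bound is exact precisely at Hadamard orders. Two heads can already reverse smoothing, and four heads reach the lowest possible threshold, $\alpha=\log3$.

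The exact rate remains undetermined for other head counts with $k\ge 2H$, and for $2<k<2H$ when $k/2$ is not a Hadamard order. In particular, we have only bracketed the threshold for three heads.

## A More Preliminaries on Admissible Averages

**The expectile identity.** Let $t_1,\dots,t_n$ be real numbers with $\mathbb Et=0$, and let $u=\max_a\sum_ja_jt_j$ over admissible $a$. The uniform vector shows that $u\ge0$.

The admissible vectors are those proportional to $(1+k\theta_j)_j$ with $\theta\in[0,1]^n$. Hence $\max_\theta\mathbb E[(1+k\theta)(t-u)]=0$. Maximizing each $\theta_j$ separately gives
$$u=k\,\mathbb E(t-u)_+.\tag{3}$$

**A one-sided moment bound.** Suppose also that $t_j\le b$ for all $j$, where $b>0$. Some $t_j$ is below $b$ and all weights are positive, so $u<b$. We claim that
$$k\,\mathbb E\,t_+^2\ \ge\ \Psi(u,b):=b^2\,\Gamma(u/b).\tag{4}$$
By scaling, assume $b=1$. The case $u=0$ is trivial.

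If $0<u\le\frac12$, then $(t-u)_+\le t_+^2/(4u)$, and (3) gives $k\,\mathbb Et_+^2\ge4u^2$.

If $u\ge\frac12$, then for $0\le t\le1$,
$$(1-u)t^2-(t-u)=(1-t)\big(u-(1-u)t\big)\ge0.$$
Thus $(t-u)_+\le(1-u)t_+^2$ for all $t\le1$, and (3) gives $k\,\mathbb Et_+^2\ge u/(1-u)$. This proves (4).

**Convexity.** We use three facts.

1. $\Gamma$ is strictly convex on $[0,1)$. Both pieces are strictly convex, and both have slope $4$ at $\frac12$.

2. $\Psi$ is jointly convex on $\{0\le u<b\}$. The derivative of $\sqrt\Gamma$ is $2$ on $[0,\frac12]$. On $[\frac12,1)$ it is $\frac12(t(1-t)^3)^{-1/2}$, which increases from $2$. So $\sqrt\Gamma$ is convex. Its perspective $b\sqrt{\Gamma(u/b)}$ is convex and nonnegative, and $\Psi$ is the square of this perspective.

3. $F(x):=\Gamma(\sqrt x)$ is strictly increasing and convex on $[0,1)$, and strictly convex on $[\frac14,1)$. Its derivative is $4$ on $[0,\frac14]$. Afterwards it is $1/\big(2\sqrt x(1-\sqrt x)^2\big)$, which increases strictly from $4$.

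## B Deferred Proofs

From now on, let $\lambda=k/(k+2H)$, so that $\varphi(H)=\lambda\sqrt H$.

### B.1 Proof of Lemma 1

*(a)* Consider one coordinate $t$ of the centered values. Let $u_\pm$ be the largest admissible average of $\pm t$, and let $p_\pm$ be the fraction of tokens with $\pm t_j>u_\pm$. Then $p_++p_-\le1$. By (3) and Cauchy–Schwarz,
$$(1+kp_\pm)u_\pm=k\,\mathbb E\big[\pm t\,\mathbb 1[\pm t>u_\pm]\big]\le k\sqrt{p_\pm\,\mathbb E(\pm t)_+^2}.$$
Put $f(p)=p/(1+kp)^2$. A second application of Cauchy–Schwarz gives
$$(u_++u_-)^2\le k^2\big(f(p_+)+f(p_-)\big)\,\mathbb Et^2.$$

If $k\ge2$, we use $f\le1/(4k)$. If $k\le2$, the formulas
$$f'(p)=\frac{1-kp}{(1+kp)^3},\qquad f''(p)=\frac{2k(kp-2)}{(1+kp)^4}$$
show that $f$ is concave on $[0,1]$ and increasing on $[0,\frac12]$. Then $f(p_+)+f(p_-)\le2f(\frac12)=4/(k+2)^2$. In both cases,
$$\Big(\frac{u_++u_-}2\Big)^2\le\kappa^2\,\mathbb Et^2.$$
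The set $S$ lies in a box whose half-sides are the numbers $(u_++u_-)/2$. Summing over the coordinates gives $R^2\le\kappa^2V$.

*(b)* We may assume $R>0$. The values are then not all equal, so their mean $\bar v$ satisfies $|\bar v|<1$.

Let $c$ be the center of the smallest ball containing $S$. It lies in the convex hull of the points where $S$ touches the boundary sphere, since otherwise a small move of $c$ would reduce the radius. Hence there are unit vectors $q_i$ and probability weights $w_i$ such that
$$c+Rq_i\in S,\qquad\sum_iw_iq_i=0.$$

Put $\xi_j=v_j-\bar v$ and $t_{ij}=\langle q_i,\xi_j\rangle$. For fixed $i$, these numbers have mean zero and are at most $b_i=1-\langle q_i,\bar v\rangle>0$. Their largest admissible average is
$$u_i=\max_{y\in S}\langle q_i,y-\bar v\rangle=R+\langle q_i,c-\bar v\rangle.$$
Thus $\sum_iw_iu_i=R$ and $\sum_iw_ib_i=1$. Since $u_i<b_i$, we get $R<1$. Joint convexity of $\Psi$ and (4) give
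$$\Gamma(R)=\Psi(R,1)\le\sum_iw_i\Psi(u_i,b_i)\le k\,\mathbb E\sum_iw_i(t_{ij})_+^2.$$

Finally, $(t_{ij})_+\le(|\xi_j|+t_{ij})/2$, and $\sum_iw_it_{ij}=0$ for every $j$. The right side is therefore at most
$$\frac k4\Big(\mathbb E|\xi_j|^2+\sum_iw_i\,\mathbb E\,t_{ij}^2\Big)\le\frac k4(V+\Lambda).$$
The last inequality of the lemma is $\Lambda\le V$. ∎

### B.2 Proof of Theorem 2

Let $v_j=x_jW_V$, and let $v_j^h$ be its block for head $h$. Let $S_h,R_h,V_h,\Lambda_h$ be the quantities of Lemma 1 for that head. Every concatenated output lies in $S_1\times\dots\times S_H$, and both projections are contractions. Hence
$$\operatorname{rad}(\operatorname{MSA}(X))^2\le\sum_hR_h^2,\qquad\sum_hV_h\le\frac1n\|\mathcal{HC}[X]\|_F^2\le\operatorname{rad}(X)^2.\tag{5}$$
Lemma 1(a) now proves the second inequality of the theorem. It also proves the first when $k\le2H$, since then $\bar\rho=\kappa$.

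Suppose $k>2H$. Then $\lambda>\frac12$ and $F(\lambda^2)=\Gamma(\lambda)=k/(2H)$. With the attention matrices held fixed, the layer is linear and sends constant signals to constant signals. We may therefore assume that $\operatorname{rad}(X)=1$ and $|x_j|\le1$ for all $j$. By convexity, Lemma 1(b) and (5),
$$HF\Big(\frac1H\sum_hR_h^2\Big)\le\sum_hF(R_h^2)\le\frac k4\sum_h(V_h+\Lambda_h)\le\frac k2\sum_hV_h\le\frac k2=HF(\lambda^2).\tag{6}$$
Since $F$ is strictly increasing, $\sum_hR_h^2\le H\lambda^2=\bar\rho^2$.

Applying the second inequality to the first layer and the first inequality to the others gives
$$\|\mathcal{HC}[X_L]\|_F\le\sqrt n\,\bar\rho^{\,L-1}\operatorname{rad}(X_1)\le\kappa\bar\rho^{\,L-1}\|\mathcal{HC}[X_0]\|_F.\qquad∎$$

### B.3 Proof of Theorem 4

We first describe the layer (2) for a general orthogonal $O$. Call a signal *even* or *odd* according to its behavior under $(l,\sigma)\mapsto(l,-\sigma)$. Every signal is the sum of an even and an odd one, and odd signals have zero mean.

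On an even signal, the output of head $h$ does not depend on whether $(h,+)$ or $(h,-)$ is favored. The layer therefore maps even signals to constant signals. It maps a constant signal $\mathbf 1c^T$ to $\mathbf 1c^TO$, which has the same norm.

For an odd signal $X$, define its *diagonal* by $\delta_h=X_{(h,+),h}$. The uniform part of (2) contributes zero, so head $h$ returns $\lambda\sigma s_{hl}\delta_h$ at token $(l,\sigma)$. The output is odd. Its entries and its diagonal are
$$\operatorname{MSA}(X)_{(l,\sigma),m}=\lambda\sigma\sum_h\delta_hs_{hl}O_{hm},\qquad\delta'_l=\lambda\sum_h\delta_h|O_{hl}|.\tag{7}$$

*(a)* Let $O=s/\sqrt H$. If all $\delta_h$ equal $\beta$, then (7) and $s^Ts=HI$ give the output $\varphi(H)\beta X_*$. This covers $X=X_*$.

For a general odd signal, every $\delta'_l$ equals $\varphi(H)$ times the average of the $\delta_h$. For the odd part of $X_0$, this average is $\langle X_0,X_*\rangle_F/(2H)$. From the first layer on, the even part is the DC component and the odd part is the high-frequency component. The claims follow.

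*(b)* The upper bound is Theorem 2. For the lower bound, let $n$ be a multiple of $2H$ and assign each type $(l,\sigma)$ to equally many tokens. Let $\widetilde X_*$ be the corresponding repetition of $X_*$. Favoring all copies of the type specified in (2) gives a layer that maps $\widetilde X_*$ to $\varphi(H)\widetilde X_*$. We use it for layers $2,\dots,L$.

Let $z\in\mathbb R^n$ have $pn$ entries equal to $1$, another $pn$ equal to $-1$, and the rest zero. Let all $H$ columns of $X_0$ equal $z$.

The first layer has the same projections as the Hadamard layer. In head $h$, a query of type $(l,\sigma)$ gives relative weight $1+k$ to the tokens with $z_j=\sigma s_{hl}$, and relative weight $1$ to the others. The head returns $\sigma s_{hl}\,kp/(1+kp)$. Thus
$$X_1=\sqrt H\,\frac{kp}{1+kp}\,\widetilde X_*,\qquad\frac{\|\mathcal{HC}[X_1]\|_F}{\|\mathcal{HC}[X_0]\|_F}=\frac{k\sqrt p}{\sqrt2\,(1+kp)}.$$
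Since $k\ge2$, we may let $n\to\infty$ with $p\to1/k$. The ratio tends to $\sqrt{k/8}$. ∎

### B.4 Proofs of Corollaries 5 and 6

Theorem 4(a) and monotonicity in $H$ give $\rho\ge\varphi(h)$ for every Hadamard order $h\le H$. The upper bound is Theorem 2. The lower bound $G_1\ge\kappa$ follows from Theorem 4 with one head, using part (a) if $k\le2$ and part (b) if $k\ge2$.

Let $h_*\in[1,H]$ maximize $\varphi$. For $h\le h_*$ we have $\varphi(h)\ge\sqrt{h/h_*}\,\bar\rho$. Powers of two are Hadamard orders, which gives $\rho\ge\bar\rho/\sqrt2$.

Kronecker products show that all numbers $2^a12^b$ with integers $a,b\ge0$ are Hadamard orders. Because $\log_212$ is irrational, the ratio of consecutive such numbers tends to one. Hence $\rho/\bar\rho\to1$ as $h_*\to\infty$. This proves Corollary 5.

For Corollary 6, note that $\bar\rho$ increases strictly with $k$.

- For $H=1$, we have $\bar\rho=\tanh\alpha<1$.
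- For $H=2$ and $k\ge4$, we have $\rho=\bar\rho=k\sqrt2/(k+4)$, which equals one at $k=4+4\sqrt2$.
- For $H=3$, we have $\bar\rho=1$ at $k=3+3\sqrt3$. The matrix $O=\frac23\mathbf 1\mathbf 1^T-I$ is orthogonal, and every row of $|O|$ sums to $\frac53$. Proposition 9 gives $\rho\ge5k/(3k+18)$, which exceeds one for $k>9$.
- For $H\ge4$, we have $\rho\le\kappa<1$ if $k<8$, and $\rho\ge\varphi(4)=2k/(k+8)>1$ if $k>8$. ∎

### B.5 Proof of Theorem 7

One direction is Theorem 4(b). For the other, we first describe layers that nearly attain the radius bound. The numbers $H$ and $k>2H$ are fixed. Token counts and widths may vary along a sequence, and $o(1)$ refers to that sequence.

**Lemma 10** (nearly extremal layers). *Consider a sequence of $(H,\alpha)$-layers with input tokens in the unit ball and output radius tending to $\bar\rho$. Along a subsequence, there are unit vectors $q_h$ in the value space of head $h$, for $h=1,\dots,H$, such that:*

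*(i) $S_h$ lies within distance $o(1)$ of the segment $[-\lambda,\lambda]q_h$;*

*(ii) for each $h$ and each sign, some concatenated value $v_j$ equals $\pm q_h+o(1)$.*

*Here $q_h$ is viewed in the concatenated space, so $q_1,\dots,q_H$ are orthonormal.*

*Proof.* Since $\Gamma(R_h)\le k/2$, the radii stay bounded away from one. Pass to a subsequence on which all $R_h,V_h,\Lambda_h$ converge.

By (5) and (6), $\sum_hR_h^2\to H\lambda^2$. Every inequality in (6) thus becomes an equality in the limit. Because $\lambda^2>\frac14$, the graph of $F$ meets its tangent at $\lambda^2$ only at that point. Hence $R_h\to\lambda$ for every $h$. The inequalities of Lemma 1(b) must then be tight for each head, so
$$V_h\to1/H,\qquad\Lambda_h\to1/H.$$
Since $\sum_hV_h\le1-|\bar v|^2$, we also have $|\bar v|\to0$.

Fix $h$, and let $q_h$ be a top unit eigenvector of the covariance matrix of head $h$. The component of $v_j^h-\bar v^h$ orthogonal to $q_h$ has mean square $V_h-\Lambda_h\to0$. Admissible weights are at most $(1+k)/n$, so $S_h$ lies within $o(1)$ of the line $\mathbb Rq_h$.

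Put $t_j=\langle q_h,v_j-\bar v\rangle$, and let $u_\pm$ be the largest admissible average of $\pm t$. Then $u_++u_-=2R_h+o(1)\to2\lambda$. Apply (4) to both signs with $b=1+|\bar v|\to1$:
$$\Psi(u_+,b)+\Psi(u_-,b)\le k\,\mathbb Et^2=k\Lambda_h\to2\Gamma(\lambda).$$
Strict convexity of $\Gamma$ forces $u_\pm\to\lambda$. This proves (i).

By (4), each of the two numbers $k\,\mathbb E(\pm t)_+^2$ is now at least $\Gamma(\lambda)-o(1)$. Their sum tends to $2\Gamma(\lambda)$, so each tends to $\Gamma(\lambda)$.

Apply (4) again, this time with $b_\pm=\max_j(\pm t_j)$. We have $u_\pm<b_\pm\le1+o(1)$, so eventually $u_\pm/b_\pm>\frac12$. Therefore
$$\frac{u_\pm b_\pm^2}{b_\pm-u_\pm}\le\frac\lambda{1-\lambda}+o(1).$$
Any limit point $\beta$ of $b_\pm$ thus lies in $(\lambda,1]$ and satisfies $\beta^2/(\beta-\lambda)\le1/(1-\lambda)$. The left side is strictly decreasing on $(\lambda,2\lambda)$, which contains $1$. Hence $\beta=1$.

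A token attaining $b_\pm$ has $\langle\pm q_h,v_j\rangle\to1$ and $|v_j|\le1$. This proves (ii). ∎

*Proof of Theorem 7.* Let $g_2$ be the supremum of $\operatorname{rad}(X_2)/\operatorname{rad}(X_0)$ over all two-layer stacks and nonconstant inputs. Theorem 2 gives $g_2\le\bar\rho^2$ and $G_{2m+1}\le\kappa g_2^m$. Hence $\rho\le\sqrt{g_2}$, and the assumption $\rho=\bar\rho$ forces $g_2=\bar\rho^2$.

Choose a sequence of two-layer stacks with input tokens in the unit ball and $\operatorname{rad}(X_2)\to\bar\rho^2$. By Theorem 2, $\operatorname{rad}(X_1)\to\bar\rho$. Lemma 10 applies to the first layer, and to the second after translating $X_1$ and dividing it by its radius. Along a common subsequence, let $q_h$ and $q'_h$ be the resulting vectors.

Let $Y$ be the concatenated head outputs of the first layer. Let $T=W_OW'_V$, where $W_O$ belongs to the first layer and $W'_V$ to the second. Then $\|T\|_2\le1$, and $YT$ is the value matrix of the second layer.

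For each $h$, take the two tokens given by (ii) for the second layer, and let $y_h$ be half the difference of their rows in $Y$. The translation cancels in this difference, so
$$y_hT=\bar\rho\,q'_h+o(1).\tag{8}$$
By (i) for the first layer, there are numbers $s_{hl}\in[-1,1]$ such that
$$y_h=\lambda\sum_ls_{hl}q_l+o(1).\tag{9}$$
In particular, $|y_h|\le\lambda\sqrt H+o(1)=\bar\rho+o(1)$.

The $H\times H$ matrix with entries $\langle y_h,y_m\rangle-\langle y_hT,y_mT\rangle$ is positive semidefinite, because $T$ is a contraction. By (8) and the bound on $|y_h|$, its diagonal tends to zero. Hence the whole matrix tends to zero. Equations (8) and (9) now give $\lambda^2ss^T\to\bar\rho^2I=\lambda^2HI$.

A limit point of $s$ has entries in $[-1,1]$ and satisfies $ss^T=HI$. Each row has squared norm $H$, so every entry is $\pm1$. It is a Hadamard matrix. ∎

## C Extensions of Theorems 2 and 4

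### C.1 Proof of Proposition 3

Up to a constant signal, AttnScale replaces $W_O$ by $DW_O$ and FeatScale replaces it by $W_OD$, where $D$ is diagonal and $\|D\|_2\le g$. Theorem 2 therefore gives $\operatorname{rad}(M(X))\le g\bar\rho\operatorname{rad}(X)$.

The triangle inequality for $\operatorname{rad}$ handles the skip connection. The FFN maps the ball of radius $r$ about $c$ into the ball of radius $\sigma_3r$ about $\operatorname{FFN}(c)$. This proves both bounds.

For equality, take the Hadamard layer with all gains equal to $g$, and let $\operatorname{FFN}(x)=\sigma_3x$. Since $X_*$ has zero mean, $M(X_*)=g\bar\rho X_*$. Every block multiplies $X_*$ by the stated factor. ∎

### C.2 Proof of Proposition 8

We add $H$ channels that keep the feature matrix invertible. Let $Z_{(l,\sigma),h}=\mathbb 1[l=h]$ and $X_0=[X_*\ \ Z]$. Head $h$ reads channels $h$ and $H+h$. The output projection restores the order of the channels, then applies $s/\sqrt H$ to the first $H$ and the identity to the last $H$. Both projections are orthogonal.

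Define
$$B_{(l,\sigma),(m,\tau)}=\frac{1+k\,\mathbb 1[l=m]}{2H+2k}.$$
In layer $t\ge1$, head $h$ is to use $(1-\varepsilon_t)A^h+\varepsilon_tB$, with $A^h$ as in (2) and $\varepsilon_t=2^{-t-1}$. Admissible vectors form a convex set, so this matrix equals $\operatorname{softmax}(P^{t,h})$ for some $P^{t,h}$ with entries in $[-\alpha,\alpha]$.

The matrix $B$ annihilates odd signals. For column $Z_h$ of $Z$, we have
$$A^hZ_h=\frac{2+k}{2H+k}\mathbf 1,\qquad BZ_h=\frac{\mathbf 1+kZ_h}{H+k}.$$
Using Theorem 4(a) and $Z\mathbf 1=\mathbf 1$, induction gives
$$X_t=\begin{bmatrix}a_tX_*&\ Z(c_tI+b_t\mathbf 1\mathbf 1^T)\end{bmatrix},\qquad a_t=\varphi(H)^t\prod_{i=1}^t(1-\varepsilon_i),$$
with $c_t>0$ and $b_t\ge0$. The first block spans the odd vectors and the second spans the even vectors, so $X_t$ is invertible.

In layer $t$, give head $h$ the weights $W_Q=\sqrt d\,X_{t-1}^{-1}P^{t,h}$ and $W_K=X_{t-1}^{-1}$. Then
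$$X_{t-1}W_Q(X_{t-1}W_K)^T/\sqrt d=P^{t,h},$$
as required. Finally, $\prod_i(1-\varepsilon_i)\ge1-\sum_i\varepsilon_i\ge\frac12$ and $\|X_*\|_F=\sqrt{2H}$, which gives the stated bound. ∎

### C.3 Proof of Proposition 9

Let $\delta\ne0$ be a nonnegative left Perron vector of $|O|$, and let $X$ be an odd signal with diagonal $\delta$. Put $\mu=\lambda\operatorname{spr}(|O|)$. By (7), $X'=\operatorname{MSA}(X)$ is odd and has diagonal $\mu\delta$. The output on an odd signal depends linearly on its diagonal alone, so $\operatorname{MSA}(X')=\mu X'$.

The matrix $N$ with entries $O_{hl}^2$ is doubly stochastic, and $|O|\ge N$ entrywise. Hence $\operatorname{spr}(|O|)\ge1$, so $\mu>0$ and $X'\neq0$.

After a simultaneous permutation of rows and columns, $N$ is a direct sum of irreducible doubly stochastic blocks, and $|O|$ has the same zero pattern. If $O$ is not a signed permutation matrix, some entry satisfies $0<|O_{hl}|<1$. On the block containing this entry, $|O|$ dominates $N$ and differs from it. The Perron root of an irreducible matrix is strictly monotone in its entries, so $\operatorname{spr}(|O|)>1$. Since $\lambda\to1$ as $\alpha\to\infty$, we have $\mu>1$ for all sufficiently large $\alpha$. ∎
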